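# Generalized Qualitative Probability: the limits of postulates

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially ordered preferences are studied under D. Lehmann's weakening of Savage's postulates. On a finite set of states, every consistent list of preferences is shown to define a canonical system. Querying this system, or any other that satisfies the list, is hard for exponential time. Deciding whether a generalized qualitative probability, given in full, is an intersection of total ones is NP-complete, and no first-order sentence expresses this property. The negative results survive the addition of any finite set of universal postulates true of probability measures.

## 1 INTRODUCTION

In [Lehmann, 1996], Lehmann took up a possibility that Savage had mentioned and set aside [Savage, 1954]: that a rational decider may leave some acts uncompared. He weakened Savage's postulates and characterized the resulting orders on events, the *generalized qualitative probabilities* (g.q.p.). He then asked how a mere list of preferences should define a whole system of them. He also conjectured that every g.q.p. is an intersection of total ones. This would let one read indecision as hesitation among complete opinions, as the theorem of [Szpilrajn, 1930] does for bare orders.

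When comparisons are required to come from probability measures on a finite set, both matters reduce to linear programming. One may hope that a few qualitative postulates, Lehmann's or better ones, could do the same work without numbers. The main results of this paper show that they cannot. Three things are proved.

- Once the order of the consequences is given, every consistent list of conditional preferences has a canonical *closure* (Theorem 1). This answers Lehmann's question for finite sets of states.

- Membership in the closure is EXP-complete, and no other answer to the question is easier (Theorem 2). Moreover, consistency of a list is EXP-hard for *every* theory obtained from Lehmann's by adding finitely many universal postulates true of probability measures. None of these theories has a polynomial-time decision procedure. No unproved hypothesis is involved.

- The conjecture is false, and it cannot be repaired by adding postulates. The finite g.q.p. for which it holds form an NP-complete class, even when the whole table of the relation is the input (Theorem 3). This class is defined by no first-order sentence (Corollary 3). Both facts persist if the total orders must satisfy finitely many further postulates of the kind above.

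It has been known since [Kraft *et al.*, 1959] that de Finetti's postulates do not imply the existence of a measure. An infinite scheme of cancellation conditions does [Scott, 1964], and a similar scheme characterizes the intersections of orders given by measures [Ríos Insua, 1992; Alon and Lehrer, 2014]. The closest earlier work is [Ibeling *et al.*, 2023], which examines the belief that qualitative reasoning is simpler than numerical reasoning. It is shown there that the logic of comparisons given by a measure has no finite axiomatization and, like the additive numerical logic, is NP-complete. The logic of sets of measures is NP-complete too [Harrison-Trainor *et al.*, 2017]. Those results concern orders that come from measures. Ours concern the orders that a finite set of postulates lets in. For ceteris paribus preference networks, whose inference rules are different, PSPACE-completeness is known [Goldsmith *et al.*, 2008; Bouveret *et al.*, 2009].

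## 2 THE SYSTEM DEFINED BY A LIST

Throughout, the set $S$ of states is finite, and events are written out as sets of states. The set $F$ of consequences carries a given pre-order with at least one strict pair. Acts are functions from $S$ to $F$. For each event $A$ there is a relation $\leq_A$ on acts, with strict part $<_A$ and symmetric part $\sim_A$.

The event $A$ is *null* if $\leq_A$ holds of all pairs. For disjoint $A$ and $B$, we write $A\,\mathcal N B$ if $\leq_{A\cup B}$ and $\leq_B$ coincide. A *system* is a family of relations satisfying the following postulates of Lehmann, in which $A\cap B=\emptyset$.

**(Q1)** $\leq_A$ is transitive.

**(Q2)** If $f$ and $g$ agree on $A$, then $f\sim_A g$.

**(Q3)** $f\leq_A g,\ f\sim_B g\ \Rightarrow\ f\leq_{A\cup B}g$.

**(Q4)** $f\leq_{A\cup B}g,\ f\sim_B g\ \Rightarrow\ f\leq_A g$ or $A\,\mathcal N B$.

**(Q5)** If $A$ is not null, $\leq_A$ orders the constant acts as $F$ does.

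His (Q6) is our assumption on $F$. We also require, as he does in the proof of his Lemma 13, that subsets of null events be null. We tolerate the trivial system, in which $S$ is null.

**Definition 1** *A Savage pre-order on a set $T$ of states is a pre-order $\sqsubseteq$ on $F^T$ with two properties.*

1. *Whether $f\sqsubseteq g$ is unaffected by changing $f$ and $g$ in the same way at states where they agree.*
2. *If $f=c$ and $g=d$ on a non-empty event, and $f=g$ elsewhere, then $f\sqsubseteq g$ iff $c\leq d$.*

*For $A\subseteq T$, we write $f\sqsubseteq_A g$ if $f\sqsubseteq g$ holds once the two acts are made equal outside $A$.*

**Definition 2** *A layering is a partition of $S$ into non-empty layers $T_1,\dots,T_m$ and a possibly empty rest $Z$, with a Savage pre-order on each layer. It defines $f\leq_A g$ to hold iff $A\subseteq Z$, or $f\sqsubseteq_{A\cap T_i}g$ in the first layer $T_i$ that meets $A$. States of $T_i$ have rank $i$, and states of $Z$ have rank $\infty$.*

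Layers are familiar from lexicographic probability [Blume *et al.*, 1991]. Their relevance to total g.q.p. is raised in [Dubois and Fargier, 2004].

**Lemma 1** *Every layering defines a system, and every system is defined by exactly one layering.*

**Proof:** For a layering, only (Q3) and (Q4) need comment, and only when $A\cup B\not\subseteq Z$. Let $A'$ and $B'$ be the traces of $A$ and $B$ on the first layer that meets $A\cup B$. The hypotheses pass to these traces. If $f$ and $g$ are indifferent on $B'$, transitivity shows that $f\sqsubseteq_{A'}g$ iff $f\sqsubseteq_{A'\cup B'}g$. This gives (Q3). It gives (Q4) too, since $A'=\emptyset$ implies $A\,\mathcal N B$.

Consider now a system. We first claim:

$$A\,\mathcal N B\ \text{ iff any two acts that agree on $B$ are indifferent given } A\cup B.\tag{1}$$

One direction is (Q2). In the other, (Q4) shows that either $A\,\mathcal N B$ or $A$ is null. Suppose $A$ is null. By (Q3), $\leq_B$ is contained in $\leq_{A\cup B}$. By (Q4) the reverse inclusion holds unless $B\,\mathcal N A$, and in that case $A\cup B$ and $B$ are both null. So a null $A$ satisfies $A\,\mathcal N B$, and (1) is proved.

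If $S$ is null, take $Z=S$. Otherwise let $T$ be minimal such that $\leq_T$ equals $\leq_S$, and let $\emptyset\neq A\subseteq T$. By minimality, $A\,\mathcal N(T-A)$ fails. Hence $A$ is not null and, by (1) and (Q3), $A\,\mathcal N B$ fails for every $B\subseteq T-A$. For acts that agree on $T-A$, (Q3) and (Q4) now give $f\leq_T g$ iff $f\leq_A g$. With (Q5), this makes $\leq_T$ a Savage pre-order that induces $\leq_A$.

Let $M\subseteq S-T$ and $C=S-A-M$. Acts that differ only on $M$ are indifferent given $S$ and given $C$. By (Q4) they are indifferent given $A\cup M$, unless $\leq_S$ equals $\leq_C$. In the latter case, acts that differ only on $A$ would be indifferent given $T$, and (1) would give $A\,\mathcal N(T-A)$. Therefore $M\,\mathcal N A$. Thus $T$ serves as the first layer, and we continue inside $S-T$.

For uniqueness, note that $T_1$ is the set of states on which $\leq_S$ depends, and use induction. ∎

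A *list* is a set of items $f\leq_A g$ or $f<_A g$. A *model* of the list is a system that satisfies every item. A list that has a model is *consistent*.

**Theorem 1** *A consistent list has a unique model, its closure, such that*

1. *no state has a smaller rank in any other model, and*
2. *each of its relations is contained in the corresponding relation of every model with the same ranks.*

*For finite $F$, consistency can be decided and the closure computed in exponential time.*

**Proof:** Call $T\subseteq Y$ *admissible in $Y$* if some Savage pre-order on $T$ satisfies $f\sqsubseteq_{A\cap T}g$, strictly when the item is strict, for every item whose event $A$ lies in $Y$ and meets $T$. The empty set is admissible. If $T$ and $T'$ are admissible, so is $T\cup T'$: let one act be below another when it is so on both $T$ and $T'$. Hence there is a largest admissible set.

Put $S_1=S$. Let $T_i$ be the largest set admissible in $S_i$, and put $S_{i+1}=S_i-T_i$. Let $Z=\bigcap_i S_i$. On each non-empty $T_i$ take the intersection of all the pre-orders that witness admissibility. It is again a witness. The resulting layering satisfies all items, except possibly strict ones whose event lies in $Z$.

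Take any model, with corresponding sets $T'_i$, $S'_i$ and $Z'$. We show by induction that $S_i\subseteq S'_i$. If this holds for $i$, the pre-order of $T'_i$, restricted to $T'_i\cap S_i$, shows that this set is admissible in $S_i$. It is therefore contained in $T_i$, and so $S_{i+1}\subseteq S'_{i+1}$.

This proves part 1. It also gives $Z\subseteq Z'$, so no strict item has its event in $Z$, and our layering is a model. Part 2 holds by construction, and uniqueness follows.

To test admissibility, compute the least pre-order on $F^T$ that has the first property of Definition 1 and contains the pairs demanded by the items and by the second property. Then check that it contains no forbidden pair. Doing so for all subsets of each $S_i$ takes exponential time. ∎

The procedure is modelled on rational closure [Lehmann and Magidor, 1992; Pearl, 1990], and contains it. Let $F=\{0<1\}$, and write the default "if $A$, normally $B$" as $1\leq_A 1_B$, where $1_B$ is the indicator of $B$. Then $T_i$ consists of the states of $S_i$ that falsify no default whose antecedent lies in $S_i$.

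We turn to events. A *g.q.p.* is a pre-order $\leq$ on events that satisfies the following, where $D$ is disjoint from $A\cup B$.

**(G1)** $A\leq B\ \Rightarrow\ A\cup D\leq B\cup D$.

**(G2)** $A\cup D\leq B\cup D,\ D\cup B\not\leq D\ \Rightarrow\ A\leq B$.

**(G3)** $A\cap B=\emptyset,\ A\leq B,\ A\cup B\leq A\ \Rightarrow\ B\leq\emptyset$.

**(G4)** $\emptyset\leq A$.

It is *total* if any two events are comparable. It is *standard* if $D<D\cup B$ for every non-empty $B$ disjoint from $D$.

Call a vector *ternary* if its entries lie in $\{-1,0,1\}$. A *cone* is a set of ternary vectors in $\mathbb R^S$ that contains $0$ and every unit vector $e_s$, contains no $-e_s$, and contains the sum of two of its members whenever that sum is ternary. For total orders this language is that of [Fishburn, 1996; Maclagan, 1999].

**Lemma 2** *The standard g.q.p. are the Savage pre-orders for $F=\{0<1\}$. They are also the relations "$1_B-1_A\in P$", for $P$ a cone.*

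**Proof:** In a standard g.q.p., (G2) cancels $D$ whenever $B\neq\emptyset$. If $B=\emptyset$, then $A\cup D\leq D$ forces $A=\emptyset$. So $A\leq B$ depends only on $1_B-1_A$, and we have a Savage pre-order. The converse is immediate.

If $x$, $y$ and $x+y$ are ternary, then at each state the numbers $0$, $x_s$ and $x_s+y_s$ differ by at most 1. Subtracting their minimum yields events with $x=1_B-1_A$ and $y=1_C-1_B$. Thus transitivity is closure under ternary sums. Finally, a cone that contained $-1_B$ would contain $-e_s$ for each $s\in B$. ∎

**Lemma 3** *The g.q.p. on $S$ are exactly the relations "$1_A\leq_{A\cup B}1_B$" defined by layerings with $F=\{0<1\}$.*

**Proof:** Given a layering, check each condition on the first layer that meets any of the events involved. There (G1) and (G4) are immediate, and the hypotheses of (G3) cannot both hold. In a chain $A\leq B\leq C$, the event $C$ must meet this layer. In (G2), so must $B$. This layer therefore decides the conclusion in both cases.

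Conversely, a g.q.p. respects inclusion, by (G1) and (G4). If $S\leq\emptyset$, take $Z=S$. Otherwise let $T$ be minimal with $S\leq T$, put $M=S-T$, and let $\emptyset\neq B\subseteq T$.

If $D\cup B\leq D$ for some $D\subseteq T-B$, then (G1) gives $T\leq T-B$, against minimality. So $\leq$ is standard on $T$. Cancelling $T-B$ from $S\leq T$ by (G2) gives $B\cup M\leq B$. Hence an event that meets $T$ is equivalent to its trace on $T$, and lies above every subset of $M$. It lies strictly above, since $B\leq M$ would give $B\leq M\leq\emptyset$ by (G3). Continue inside $M$. ∎

Theorem 1 therefore applies to lists of comparisons between events.

## 3 ORDERS THAT ARE LOCALLY PROBABILISTIC

**Definition 3** *A total standard g.q.p. is $k$-probabilistic if, for any $k$ pairs of events, some probability measure of full support orders each of these pairs exactly as the g.q.p. does.*

A *universal postulate* asserts, of all events $A_1,\dots,A_r$, a Boolean combination of equalities and comparisons between events built from them. It is *sound* if it holds in every order given by a measure of full support on a finite set. Totality, de Finetti's additivity and each single cancellation condition are sound. A sound postulate that mentions at most $k$ comparisons holds in every $k$-probabilistic order.

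We shall build $k$-probabilistic orders in which exponentially many comparisons can be chosen almost freely. As in [Kraft *et al.*, 1959], we start from a measure and break its ties in a non-numerical way. The work lies in controlling the set of ties.

### 3.1 PRESCRIBING THE TIES OF A MEASURE

A *frame* in $\mathbb R^d$ consists of homogeneous linear equations and of inequalities $|f_j(z)|\leq K_j$. All coefficients are integers, the $f_j$ are linear forms, and the $K_j$ are positive integers. The inequalities $|z_i|\leq1$ are always included. The *size* of the frame is $\sum_jK_j$. Its set of integer solutions is denoted by $V$.

**Lemma 4** *From a frame of size $K$ one can compute, in time polynomial in $K$ and in its description, a set $S$ of $O(K)$ states divided into groups of at least two states, a subspace $L\subseteq\mathbb R^S$, a linear map $\pi:L\to\mathbb R^d$ and a vector $\omega\in(3/4,5/4)^S$, with the following properties. Here a lift of $z$ is a ternary $x\in L$ with $\pi x=z$, and a swap is a vector $e_s-e_t$ with $s,t$ in one group.*

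1. *The points that have lifts are exactly those of $V$.*
2. *If $z,z',z+z'\in V$, they have lifts of the form $x,x',x+x'$.*
3. *Swaps are lifts of $0$. Any two lifts of one point are joined by a path of lifts whose steps are swaps.*
4. *A ternary $x$ satisfies $\omega\cdot x=0$ iff $x\in L$, and $\omega$ vanishes on $L$.*

**Proof:** For each $j$, create two groups of $2K_j$ states and attach to them the forms $2f_j$ and $-2f_j$. For each $i$, create two groups of two states, with the forms $z_i$ and $-z_i$. Put $x$ in $L$ if, for some real solution $z$ of the equations, the sum of $x$ over each group is the value at $z$ of the attached form. This $z$ is unique, and we call it $\pi x$. If $x$ is ternary, then $\pi x\in V$.

Let $z,z',z+z'\in V$, and consider a group whose form takes the values $a,b,a+b$ at these points. The numbers $0,a,a+b$ differ by at most the size of the group. After a common shift they are the cardinalities of subsets $A,B,C$ of the group. On this group, put $x=1_B-1_A$ and $x'=1_C-1_B$. This proves parts 1 and 2, and shows how to compute lifts.

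Two distinct lifts $x,x'$ of one point have equal sums over each group. So some group contains $s,t$ with $x_s<x'_s$ and $x_t>x'_t$. Adding $e_s-e_t$ brings $x$ closer to $x'$, which proves part 3.

The forms sum to zero, so $1_S$ is orthogonal to $L$. Take an integer basis $b_1,b_2,\dots$ of $L^\perp$ and put $\omega=1_S+\sum_i\eta^ib_i$. For a small rational $\eta>0$ of polynomial length, the sign of $\omega\cdot x$ at a ternary $x$ is that of the first non-zero number among $1_S\cdot x,\ b_1\cdot x,\ b_2\cdot x,\dots$. This proves part 4. ∎

Frames can express clauses. Consider a clause whose negated variables form a set $I\neq\emptyset$ and whose plain variables form a set $J$. A vector $z\in\{0,1\}^d$ satisfies the clause iff

$$\Big|(|J|+2)\sum_{i\in I}z_i-\sum_{j\in J}z_j\Big|\ \leq\ (|J|+2)|I|-1.\tag{2}$$

### 3.2 REPEATING A CODE

Fix $k\geq3$. A *code* is a set $W\subseteq\{0,1\}^h$ of words with first coordinate 1, any $k$ or fewer of which are linearly independent. Let $U=\{0,1\}^3-\{000\}$. For $u\in U$ and $w\in W$, let $u\otimes w$ be the vector made of the three *blocks* $u_1w,\ u_2w,\ u_3w$. It determines $u$ and $w$. Let $G$ be the set of these vectors, and suppose that each has been given a *label*.

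We view a point of $\mathbb R^{3h(k+1)}$ as $k+1$ *rows* of three blocks each. We write $\bar g$ for the point all of whose rows equal $g$.

- A point is *light* if at most one of its rows is non-zero. Its zero rows are called *regular*.
- A point $z$ is *heavy*, with sign $\epsilon=\pm1$ and label $a$, if all rows of $\epsilon z$, except at most one, are members of $G$ with label $a$. These rows are called *regular*.

Since there are at least four rows, the two cases exclude each other, and the sign and label of a heavy point are unique.

**Definition 4** *A frame repeats the labelled code if*

1. *every point of $V$ is light or heavy,*
2. *$\bar g\in V$ for every $g\in G$, and*
3. *whenever $g$ and $g'$ have the same label, $\bar g$ and $\bar g'$ are joined by a path in $V$ whose steps are light points of $V$.*

Apply Lemma 4 to such a frame. We use the words light, heavy, sign and label for lifts as well as for points. Let $p$ assign a vector $p_w\in\mathbb R^3$ to each word $w$.

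**Lemma 5** *Given $p$ and at most $k$ ternary vectors, there is a $\lambda\in\mathbb R^S$ such that, for each given vector $x$ that lies in $L$:*

- *if $x$ is light, then $\lambda\cdot x=0$;*
- *if $x$ is heavy with sign $\epsilon$ and label $a$, then $\lambda\cdot x=\epsilon\,p_w\cdot u$ for some $u\otimes w$ with label $a$.*

*For small $\eta>0$, the vectors $\omega\pm\eta\lambda$ are positive and agree in sign with $\omega$ on the given vectors outside $L$.*

**Proof:** Each point has at most one irregular row, so some row $r$ is regular for all the given vectors that lie in $L$. Their $r$-th rows involve at most $k$ words. By independence, there are linear forms $\lambda_1,\lambda_2,\lambda_3$ on $\mathbb R^h$ with $\lambda_j(w)=(p_w)_j$ for these words. For $x\in L$, apply $\lambda_j$ to the $j$-th block of the $r$-th row of $\pi x$, and add the three results. Extend this form from $L$ to $\mathbb R^S$. The last claim follows from part 4 of Lemma 4. ∎

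Call $p$ *coherent* if the sign of $p_w\cdot u$ depends only on the label $a$ of $u\otimes w$, and denote this sign by $\sigma(a)\in\{-1,0,1\}$. For coherent $p$, let $P_p$ consist of the ternary $x$ with $\omega\cdot x>0$, the light lifts, and the heavy lifts whose sign and label satisfy $\epsilon\sigma(a)\geq0$.

**Lemma 6** *If $p$ is coherent, then $P_p$ is the cone of a $k$-probabilistic order.*

**Proof:** On any $k$ ternary vectors and their negatives, membership in $P_p$ coincides with $(\omega+\eta\lambda)\cdot x\geq0$, for $\lambda$ and $\eta$ as in Lemma 5. This weight is positive and may be normalized. Each condition for being a total cone involves at most three vectors. ∎

Conversely, a cone that contains enough light vectors must respect the labels.

**Lemma 7** *Let a cone $P$ contain all swaps, and a lift of each step, in either direction, of the paths of Definition 4. Let $Q=\pi(P\cap L)$.*

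1. *A lift of $z$ is in $P$ iff $z\in Q$.*
2. *If $z,z'\in Q$ and $z+z'\in V$, then $z+z'\in Q$.*
3. *Whether $\bar g\in Q$ depends only on the label of $g$. The same is true of $-\bar g\in Q$.*

**Proof:** The first two parts follow from parts 3 and 2 of Lemma 4. For the third, add the steps of a path one at a time. ∎

Accordingly, we call the label of $g$ *non-negative* in $P$ if $\bar g\in Q$, and *non-positive* if $-\bar g\in Q$.

## 4 THE COST OF INFERENCE

Let EXP be the class of languages decidable in time $2^{n^{O(1)}}$. By the time hierarchy theorem, no EXP-hard problem can be solved in polynomial time.

**Theorem 2** *Let $X$ be a language in EXP. From a string $\xi$ and an integer $k\geq 3$ one can compute, in time polynomial in $|\xi|$ and $k$, a set $S$, a list $\Lambda$ of comparisons between events, and two events $A,B$, such that*

1. *some $k$-probabilistic order satisfies $\Lambda$, and*
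2. *in every g.q.p. that satisfies $\Lambda$, one has $A\leq B$ iff $\xi\in X$.*

**Proof:** *The rules.* Every language in EXP is decided by an alternating machine working in polynomial space [Chandra *et al.*, 1981]. We may assume that all its computations halt and that every non-halting configuration has two successors.

Introduce names $\top$ and $\bot$ and, for each configuration $c$, names $c^+$ and $c^-$, read "$c$ accepts" and "$c$ rejects". The recursive definitions of acceptance and rejection can be written as rules $a,b\to e$. A conjunction takes one rule, a disjunction takes two rules with a repeated premise, and a halting configuration takes a rule with premises $\top,\top$. Add the rule

$$c_0^+,\,c_0^-\ \to\ \bot,\tag{3}$$

where $c_0$ is the initial configuration. From $\top$ one can derive $c_0^+$ iff $\xi\in X$, and $c_0^-$ iff $\xi\notin X$. One cannot derive $\bot$.

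Index the rules by the integers $i<2^n$, with $n$ polynomial in $|\xi|$, so that rule $i$ is computable in polynomial time. Let rule 0 be (3), and let unused indices denote $\top,\top\to\top$.

*The code.* Take a circuit with binary gates that computes from $i$ the three names of rule $i$, and also the truth value of "$i\equiv r \bmod q$" for each of the first $kn$ primes $q$ and each $r<q$. The word $w(i)$ consists of a 1, the bits of $i$, and the values of all the gates.

Among at most $k$ distinct indices, the differences between a given one and the others have fewer than $kn$ prime factors in all. Hence some coordinate is 1 in its word and 0 in the other words. So the words form a code.

If rule $i$ is $a,b\to e$, give $u\otimes w(i)$ the label $a$, $b$, $\top$ or $e$, according as $u$ is $100$, $010$, $001$ or $111$. For the three other values of $u$, use the private label $(u,w(i))$. Write all labels as tagged strings of one length.

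*The frame.* Say that two rows of zeros and ones *match* if both lie in $G$ and they have the same label. In a row, the bits of $u$ are the first coordinates of the blocks, and each bit of $w$ is the disjunction of three coordinates. Matching is therefore a conjunction of polynomially many conditions, each on boundedly many coordinates: $u\neq000$, the blocks equal $u_jw$, each gate is correct, and the labels agree bit by bit.

Let $V_0$ be the set of points with entries in $\{0,1\}$ that are heavy with sign $+1$. A point with entries in $\{0,1\}$ is in $V_0$ iff, of any two disjoint pairs of rows, at least one matches. Necessity is clear. For sufficiency, a graph with no two disjoint edges is a star or a triangle, apart from isolated vertices. The graph of non-matching pairs cannot be a triangle, since a fourth row would match all three of its rows. So all rows but one match each other.

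A disjunction of two conjunctive normal forms has a conjunctive normal form of product size. Thus $V_0$ is defined by polynomially many clauses. Replace each clause $C$ by the clauses $\neg z_i\vee\neg z_j\vee C$, for all $i\neq j$. This adds exactly the zero vector and the unit vectors to the solutions.

Take as frame the inequalities (2) for these clauses, together with all $|z_i|\leq1$ and $|z_i-z_j|\leq1$. The latter say that $z$ or $-z$ has entries in $\{0,1\}$. So $V$ consists of $V_0$, $-V_0$, zero and the signed unit vectors.

If $g$ and $g'$ have the same label, one can turn $\bar g$ into $\bar g'$ by rewriting one row after another, one bit at a time, without leaving $V_0$. The frame therefore repeats the code, and the steps of the paths are signed unit vectors.

*The list.* Apply Lemma 4, and read a ternary vector $1_D-1_C$ as a comparison of $C$ with $D$. Let $y$, $y_\top$ and $y_\bot$ be lifts of $\overline{u\otimes w(0)}$ for $u=100$, $001$ and $111$. Their labels are $c_0^+$, $\top$ and $\bot$. The list $\Lambda$ says:

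- $\{s\}<\{s,t\}$, for all states $s\neq t$;
- $x\geq0$, for every swap $x$ and for one lift $x$ of each signed unit vector;
- $y_\top\geq0$ and $y_\bot<0$.

Choose $A$ and $B$ with $y=1_B-1_A$. All this takes polynomial time.

*A model.* Give a name the sign $+1$ if it is derivable, and $-1$ otherwise. For a rule with both premises derivable, put $p_w=(1,1,1)$. For any other rule, the signs of the two premises and of $\top$ include both $+1$ and $-1$. We can therefore choose $p_w$ with these three signs so that its sum has the sign of the conclusion. Since the remaining labels are private, $p$ is coherent. By Lemma 6, $P_p$ defines a $k$-probabilistic order, and this order satisfies $\Lambda$.

*All models.* By Lemma 3, the first items of $\Lambda$ force all states into a single layer. So a g.q.p. that satisfies $\Lambda$ is standard, and Lemma 7 applies to its cone.

The label $\top$ is non-negative. If both premises of a rule are non-negative, the sums $100+010=110$ and $110+001=111$ show that its conclusion is too. Hence all derivable names are non-negative. If $\xi\in X$, this gives $A\leq B$. If $\xi\notin X$, then $c_0^-$ is non-negative. In that case $A\leq B$ would make $\bot$ non-negative by (3), contrary to $y_\bot<0$. ∎

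**Corollary 1**

1. *Let a class of finite g.q.p. contain all $k$-probabilistic orders, for some $k$. Then it is EXP-hard to decide whether a list has a model in the class. This applies to the g.q.p. that satisfy any finite set of sound universal postulates.*
2. *However a model is assigned to each consistent list, it is EXP-hard to decide whether a given comparison holds in the assigned model.*
3. *For finite $F$, consistency with Lehmann's postulates and membership in the closure are EXP-complete. Two consequences suffice for hardness.*

**Proof:** For part 1, add the item $A\leq B$ to $\Lambda$. The new list has a $k$-probabilistic model if $\xi\in X$, and no model otherwise. Part 2 is immediate. Part 3 follows, with Theorem 1 and Lemmas 1 and 3. ∎

## 5 INTERSECTIONS OF TOTAL STRUCTURES

We now suppose that a g.q.p. is given by its whole table, with $4^{|S|}$ entries. A reduction may then use only logarithmically many states, so we need a shorter code. The greedy step below is adapted from [Varshamov, 1957].

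**Lemma 8** *Fix $k\geq3$. In time $2^{O(n)}$ one can construct a code $W$ of length $O(n)$ such that*

1. *$W$ is the set of all solutions of a system of homogeneous linear equations that have entries in $\{0,1\}$ and first coordinate 1, and*
2. *on some $3n$ coordinates, the words of $W$ take all $2^{3n}$ values.*

**Proof:** Let $q=16^k$, let $\ell$ be large, and put $N=(q/4)^\ell$. Consider the non-zero vectors $\delta\in\mathbb Z^\ell$ that have all $|\delta_i|<q$ and at least $\ell/k$ zero entries. Their number is at most

$$2^\ell(2q)^{(1-1/k)\ell}\leq N.$$

Choose $\alpha_1,\dots,\alpha_\ell\in\{0,\dots,N\}$ in turn, so that $\alpha\cdot\delta\neq0$ for every such $\delta$. This is possible because each $\delta$ forbids at most one value, at its last non-zero position.

On $\{0,\dots,q-1\}^\ell$, the function $\alpha\cdot v$ takes at most $\ell qN$ values. Some value $t$ is therefore taken at least $4^\ell/(\ell q)\geq2^\ell$ times. Encode each $v$ with $\alpha\cdot v=t$ by $w_0=1$ and bits $w_{i,a}$, where $w_{i,a}=1$ iff $v_i=a$. These words satisfy part 1, with the equations

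$$\sum_a w_{i,a}=w_0\quad(1\leq i\leq\ell),\qquad \sum_{i,a}a\,\alpha_i\,w_{i,a}=t\,w_0.$$

Two distinct such $v$ agree in fewer than $\ell/k$ positions. Among at most $k$ of them, each therefore differs from all the others at some one position. So the words form a code.

By [Sauer, 1972], a set of more than $\sum_{i<r}\binom hi$ vectors in $\{0,1\}^h$ takes all $2^r$ values on some $r$ coordinates. With $h=q\ell+1$ and at least $2^\ell$ vectors, we may take $r\geq c\ell$, where $c>0$ depends only on $k$. Choose $\ell=O(n)$ with $c\ell\geq3n$. Exhaustive search finds $\alpha$, $t$ and the coordinates in time $2^{O(n)}$. ∎

A set $H$ of triples of vertices is *2-colourable* if the vertices can be given signs so that both signs occur in each triple. Deciding this is NP-complete [Lovász, 1973].

**Theorem 3** *Fix $k\geq3$. From a set $H$ of triples of elements of $\{0,1\}^n$ one can compute, in time $2^{O(n)}$, the table of a standard g.q.p. $\leq_H$ with the following properties.*

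1. *On any $k$ pairs of events, $\leq_H$ agrees with the intersection of the orders of two probability measures.*
2. *If $H$ is 2-colourable, $\leq_H$ is the intersection of two $k$-probabilistic orders.*
3. *If $H$ is not 2-colourable, $\leq_H$ is not the intersection of any family of total g.q.p.*
4. *The set of states depends only on $n$. Each entry of the table either is independent of $H$ or says whether one fixed triple belongs to $H$.*

**Proof:** *The frame.* Take the code of Lemma 8. Read the $3n$ distinguished coordinates of a word $w$ as a triple of vertices, and call $w$ an *edge* if this triple is in $H$. For $u=100$, $010$ and $001$, label $u\otimes w$ by the first, second and third vertex of $w$. For the other $u$, use the private label $(u,w)$.

Let $V$ consist of the following points and their negatives: every row lies in $G\cup\{0\}$, all non-zero rows have the same label, and the number of non-zero rows is $0$, $1$, $k$ or $k+1$. Every such point is light or heavy. If $g$ and $g'$ have the same label, one turns $\bar g$ into $\bar g'$ by erasing a row, writing $g'$ in its place, and going on to the next row. So the conditions of Definition 4 hold.

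This set $V$ comes from a frame of size $O(n)$. Call the first coordinate of a block its *flag*. There are $3(k+1)$ flags. Impose the equations of Lemma 8 on each block. Require $|c-c'|\leq1$ for any two flags, and $|2z_i-c|\leq1$ for each coordinate $z_i$ of a block with flag $c$. Then, up to a common sign, each block is zero or a word.

What remains is a condition on the flags alone, the equality of the non-zero blocks within a row, and the equality of labels. Checked bit by bit, these amount to $O(n)$ clauses of bounded length. The zero vector satisfies them, so each has a negated variable and (2) applies. Lemma 4 now yields $O(n)$ states.

*The order.* Let $P_H$ consist of the ternary $x$ with $\omega\cdot x>0$, the light lifts, and the heavy lifts of either sign whose label is $(111,w)$ for an edge $w$. Put $A\leq_HB$ iff $1_B-1_A\in P_H$. The time bound and part 4 are clear.

Let $p_w=(1,1,-2)$ for edges and $p_w=(1,1,1)$ for other words. Then $p_w\cdot u=0$ exactly when $u=111$ and $w$ is an edge. By Lemma 5, on any $k$ ternary vectors and their negatives, membership in $P_H$ means that both $(\omega+\eta\lambda)\cdot x$ and $(\omega-\eta\lambda)\cdot x$ are non-negative. This proves part 1. Since $k\geq3$, it also proves that $P_H$ is a cone.

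*From a colouring to an intersection.* Given a 2-colouring, let the entries of $p_w$ have the signs of the vertices of $w$. For an edge, choose them with sum zero. No shorter non-empty sum then vanishes. For any other word, give them the absolute values $1,2,4$.

Both $p$ and $-p$ are coherent. Again $p_w\cdot u=0$ exactly when $u=111$ and $w$ is an edge. Hence $P_H=P_p\cap P_{-p}$, and Lemma 6 gives part 2.

*From an intersection to a colouring.* Suppose $\leq_H$ is the intersection of total g.q.p. $\leq_1,\dots,\leq_m$. We may discard the trivial order, so each $\leq_i$ has a first layer $T$.

We claim that $T=S$. Otherwise take $s\in T$, $t\notin T$, and another state $t'$ in the group of $t$. Since $\{t'\}\leq_H\{t\}$, we have $t'\notin T$. But the bounds on $\omega$ give $\{s\}\leq_H\{t,t'\}$, and this cannot hold in $\leq_i$.

So each $\leq_i$ is standard, and its cone contains all light lifts. By Lemma 7 and totality, it gives each vertex $a$ a sign $\sigma_i(a)\in\{-1,0,1\}$. For an edge $w$, the label $(111,w)$ is both non-negative and non-positive. If all three vertices of $w$ are non-negative, the sums

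$$010+001=011,\qquad -111+011=-100$$

show that the first has sign $0$, and likewise the other two. The same holds if all three are non-positive. Thus, on each triple of $H$, either $\sigma_i$ vanishes or it takes both signs.

A heavy lift labelled by a vertex is not in $P_H$. So for each vertex $a$, some $\sigma_i(a)$ is non-zero. Colour $a$ by the first such value. Given a triple of $H$, let $i$ be the first index at which $\sigma_i$ does not vanish on it. Then $\sigma_i$ takes both signs on the triple, and so does the colouring. This proves part 3. ∎

**Corollary 2** *Let $\Pi$ be a finite, possibly empty, set of sound universal postulates. It is NP-complete to decide, from its table, whether a g.q.p. is an intersection of total g.q.p. that satisfy $\Pi$.*

**Proof:** For hardness, apply Theorem 3 with $k$ at least the number of comparisons in any member of $\Pi$. For membership in NP, guess one total extension for each comparison that fails. All the postulates can be checked in time polynomial in the size of the tables. ∎

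Unless NP equals coNP, these intersections therefore have no characterization, even by an infinite scheme, whose violations have short, efficiently checkable witnesses. For intersections of orders given by measures, the duality of linear programming supplies such witnesses.

## 6 FURTHER RESULTS

### 6.1 POSTULATES WITH QUANTIFIERS

One might try to rescue the conjecture with postulates that assert the existence of events. Consider arbitrary first-order sentences about events, in the language of the Boolean operations and $\leq$.

**Corollary 3** *Let $\Pi$ be as in Corollary 2. No first-order sentence holds, among finite g.q.p., in exactly the intersections of total g.q.p. that satisfy $\Pi$.*

**Proof:** Given bits $b_1,\dots,b_m$, take vertices $a_i$ and $a'_i$, with $i$ read modulo $m$. Let $H$ contain all the triples $(a_i,a'_i,a'_i)$. Let it also contain $(a_{i-1},a_i,a_i)$ when $b_i=1$, and $(a_{i-1},a'_i,a'_i)$ when $b_i=0$. In a 2-colouring, $a_{i-1}$ and $a_i$ differ iff $b_i=1$. So $H$ is 2-colourable iff $\sum_i b_i$ is even.

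Apply Theorem 3 with $n=O(\log m)$ and $k$ large enough for $\Pi$. There are polynomially many events, and each entry of the table is a constant, a bit $b_i$, or its negation. Expanding the quantifiers of the supposed sentence gives circuits of constant depth and polynomial size, with unbounded conjunctions and disjunctions, that compute parity. There are no such circuits [Ajtai, 1983; Furst *et al.*, 1984]. ∎

### 6.2 POSTULATES OF GROWING LENGTH

Take an EXP-complete language and $k=|\xi|$ in Theorem 2. Then $k\geq|S|^\varepsilon$ for some fixed $\varepsilon>0$. Consistency therefore remains EXP-hard if one imposes *all* sound universal postulates that mention at most $|S|^\varepsilon$ comparisons.

Apart from the exponent, this is the limit. The measures of full support that order a given pair correctly form a convex set in a space of dimension $|S|-1$. By Helly's theorem, an $|S|$-probabilistic order is given by a single measure, and consistency with such orders is a linear program.

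Two problems remain open: to find the exponents between $\varepsilon$ and 1 for which hardness persists, and to determine which infinite lists, on infinite sets of states, have a closure.

## References

[Ajtai, 1983] M. Ajtai. $\Sigma^1_1$-formulae on finite structures. *Annals of Pure and Applied Logic*, 24:1–48, 1983.

[Alon and Lehrer, 2014] S. Alon and E. Lehrer. Subjective multi-prior probability: a representation of a partial likelihood relation. *Journal of Economic Theory*, 151:476–492, 2014.

[Blume *et al.*, 1991] L. Blume, A. Brandenburger, and E. Dekel. Lexicographic probabilities and choice under uncertainty. *Econometrica*, 59:61–79, 1991.

[Bouveret *et al.*, 2009] S. Bouveret, U. Endriss, and J. Lang. Conditional importance networks: a graphical language for representing ordinal, monotonic preferences over sets of goods. In *Proceedings of IJCAI*, 2009.

[Chandra *et al.*, 1981] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *Journal of the ACM*, 28:114–133, 1981.

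[Dubois and Fargier, 2004] D. Dubois and H. Fargier. A unified framework for order-of-magnitude confidence relations. In *Proceedings of UAI*, 2004. arXiv:1207.4117.

[Fishburn, 1996] P. C. Fishburn. Finite linear qualitative probability. *Journal of Mathematical Psychology*, 40:64–77, 1996.

[Furst *et al.*, 1984] M. Furst, J. B. Saxe, and M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Mathematical Systems Theory*, 17:13–27, 1984.

[Goldsmith *et al.*, 2008] J. Goldsmith, J. Lang, M. Truszczyński, and N. Wilson. The computational complexity of dominance and consistency in CP-nets. *Journal of Artificial Intelligence Research*, 33:403–432, 2008.

[Harrison-Trainor *et al.*, 2017] M. Harrison-Trainor, W. H. Holliday, and T. F. Icard. Preferential structures for comparative probabilistic reasoning. In *Proceedings of AAAI*, 2017. arXiv:2104.02287.

[Ibeling *et al.*, 2023] D. Ibeling, T. Icard, K. Mierzewski, and M. Mossé. Probing the quantitative–qualitative divide in probabilistic reasoning. arXiv:2307.05659, 2023.

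[Kraft *et al.*, 1959] C. H. Kraft, J. W. Pratt, and A. Seidenberg. Intuitive probability on finite sets. *Annals of Mathematical Statistics*, 30:408–419, 1959.

[Lehmann, 1996] D. Lehmann. Generalized qualitative probability: Savage revisited. In *Proceedings of UAI*, 1996. arXiv:1408.1481.

[Lehmann and Magidor, 1992] D. Lehmann and M. Magidor. What does a conditional knowledge base entail? *Artificial Intelligence*, 55:1–60, 1992.

[Lovász, 1973] L. Lovász. Coverings and colorings of hypergraphs. In *Proceedings of the Fourth Southeastern Conference on Combinatorics, Graph Theory, and Computing*, 1973.

[Maclagan, 1999] D. Maclagan. Boolean term orders and the root system $B_n$. *Order*, 15:279–295, 1999.

[Pearl, 1990] J. Pearl. System Z: a natural ordering of defaults with tractable applications to nonmonotonic reasoning. In *Proceedings of TARK*, 1990.

[Ríos Insua, 1992] D. Ríos Insua. On the foundations of decision making under partial information. *Theory and Decision*, 33:83–100, 1992.

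[Sauer, 1972] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

[Savage, 1954] L. J. Savage. *The Foundations of Statistics*. John Wiley, 1954.

[Scott, 1964] D. Scott. Measurement structures and linear inequalities. *Journal of Mathematical Psychology*, 1:233–247, 1964.

[Szpilrajn, 1930] E. Szpilrajn. Sur l'extension de l'ordre partiel. *Fundamenta Mathematicae*, 16:386–389, 1930.

[Varshamov, 1957] R. R. Varshamov. Estimate of the number of signals in error correcting codes. *Doklady Akademii Nauk SSSR*, 117:739–741, 1957.
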